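\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{standing}{Standing Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\hx}{\hat{\boldsymbol{x}}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\sat}{\mathrm{sat}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Learning Nash equilibria from misleading information:
a corrected theorem with a short proof}
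\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the scheme of Franci, Fabiani and Bemporad, in which an
observer seeks a generalized Nash equilibrium (GNE) by fitting proxies
to noisy best responses. Their main theorem cannot be proved as stated,
because it is false. In a two-player game meeting all its hypotheses,
the parameters converge while the queries stay at a point that is not
an equilibrium. In another, neither converges. We give a short,
self-contained proof of all its conclusions under two added conditions:
the parameters converge, and the limiting proxies have a feasible fixed
point. Both conditions are also necessary, so the corrected theorem
covers almost every run on which the original one is true. The proof
needs only one contraction inequality, one identity, and compactness.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{coordinator} that wants to steer selfish agents must
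anticipate the equilibrium they will reach. A grid operator setting
tariffs for electric vehicles, for instance, does not see the owners'
costs. At best, it can ask how they would react to a given scenario,
and the answers may be inaccurate. It then needs to know whether the
profile on which its queries settle really is an equilibrium.

Franci, Fabiani and Bemporad \cite{FFB} address this problem for
generalized Nash equilibrium problems (GNEPs). Their observer fits
parametric proxies of the best-response (BR) mappings by inexact
proximal steps, and queries the feasible profile that comes nearest to
being a fixed point of the proxies. Their main result
\cite[Th.~1]{FFB} asserts convergence to a generalized Nash equilibrium
(GNE) whenever the limiting query problem has a unique solution.

Equilibria have also been learned from cost evaluations \cite{PBH} and
from preferences \cite{KB}. The works closest to \cite{FFB} are the
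noise-free scheme of Fabiani and Bemporad \cite{FB}, whose analysis
assumes that the parameters converge, and the inexact proximal method
of Lei, Shanbhag, Pang and Sen \cite{LSPS}. The argument in \cite{FFB}
appeals to five results of the former and two of the latter. We know of
no other proof, and of no earlier correction.

Our analysis invokes none of those results. It compares the current
parameter with the one that fits the current query exactly, and this
also shows what is missing from the statement. Our contributions are
the following:
\begin{enumerate}
\item[i)] We prove the conclusions of \cite[Th.~1]{FFB} under two added
conditions, and show that both are necessary. They hold automatically
if the whole iteration is contractive, as in \cite{LSPS}
(\S\ref{sec:analysis});
\item[ii)] We show that neither condition follows from the hypotheses
of \cite{FFB}, even without noise (\S\ref{sec:examples}). The theorem
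as printed is thus false, and what we prove is a corrected version.
\end{enumerate}
We also treat the affine proxies used in the experiments of \cite{FFB},
which violate its contractivity assumption (\S\ref{sec:affine}).

\subsubsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\col(\cdot)$ stacks vectors. We
write $\x=(x_i,\x_{-i})$ to separate the $i$-th block of $\x$ from the
others. Limits are taken as $k\to\infty$. Numbered items in
\cite{FFB,FB,LSPS} refer to the arXiv versions. Standing Assumptions
1--7 restate those of \cite{FFB}, in the same order.

\section{Problem formulation}

Each agent $i\in\mc I\coloneqq\{1,\dots,N\}$ has a cost
$J_i:\R^n\to\R$ and a local set $\mc X_i\subseteq\R^{n_i}$, with
$n=\sum_i n_i$. All agents share a constraint set
$\Omega\subseteq\R^n$. The BR mappings are
\[
f_i(\x_{-i})\coloneqq
\argmin_{x_i\in\mc X_i,\ (x_i,\x_{-i})\in\Omega}J_i(x_i,\x_{-i}).
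\]
Let $\mc X\coloneqq\prod_i\mc X_i$, $\mc K\coloneqq\Omega\cap\mc X$ and
$f(\x)\coloneqq\col((f_i(\x_{-i}))_{i\in\mc I})$.

\begin{standing}[Game]\label{sa:game}
Each $f_i$ is single-valued and continuous, and each $J_i$ is convex in
$x_i$ over the feasible decisions. The set $\mc K$ is nonempty, convex
and compact. \hfill$\square$
\end{standing}

Closedness of $\mc K$ is tacit in \cite{FFB}: it is a hypothesis of
\cite[Lemma~3.7]{FB}, which is applied there.

\begin{definition}
A GNE is a profile $\x^\star\in\mc K$ such that $f(\x^\star)=\x^\star$.
\hfill$\square$
\end{definition}

For $\x\in\mc K$, the $N$ points $(f_i(\x_{-i}),\x_{-i})$ lie in
$\mc K$, and hence so does their average:
\begin{equation}\label{eq:avg}
\x+\tfrac1N\,(f(\x)-\x)\in\mc K .
\end{equation}
By Brouwer's theorem this continuous self-map of $\mc K$ has a fixed
point, so a GNE exists.

When queried with $\x_{-i}$, agent $i$ answers
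$z_i=\tilde f_i(\x_{-i},\eta_i)$, where $\eta_i$ is a fresh noise
sample.

\begin{standing}[Noise]\label{sa:noise}
For all $i$ and $\x_{-i}$,
$\E[\tilde f_i(\x_{-i},\eta_i)]=f_i(\x_{-i})$. \hfill$\square$
\end{standing}

The observer models $f_i$ by a proxy
$\hat f_i:\R^{n-n_i}\times\R^{p_i}\to\R^{n_i}$, with parameter
$\theta_i\in\Theta_i\subseteq\R^{p_i}$. We set
$\Theta\coloneqq\prod_i\Theta_i\subseteq\R^p$ and
$\hat f(\x,\theta)\coloneqq
\col((\hat f_i(\x_{-i},\theta_i))_{i\in\mc I})$.

\begin{standing}[Proxies]\label{sa:proxy}
Each $\Theta_i$ is compact and convex, and each $\hat f_i$ is
continuous in $\theta_i$. \hfill$\square$
\end{standing}

\section{The active learning scheme}

Given a loss $\ell_i$ and an answer $z_i$ with mean $x_i$, let
$L_i(\theta_i|x_i,\x_{-i})\coloneqq
\E[\ell_i(z_i,\hat f_i(\x_{-i},\theta_i))]$.

\begin{standing}[Loss]\label{sa:loss}
As functions of $\theta_i$, the sampled loss is differentiable, and
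$L_i$ is convex and $C^2$. For $\x\in\mc K$ and $\theta_i\in\Theta_i$,
the value $L_i(\theta_i|x_i,\x_{-i})$ is finite and nonnegative, and is
zero exactly when $x_i=\hat f_i(\x_{-i},\theta_i)$. \hfill$\square$
\end{standing}

Fix $\mu>0$. The exact proximal step $\hat\theta(\x,\theta)$ at the
query $\x$ has blocks
\begin{multline}\label{eq:prox}
\hat\theta_i(\x,\theta_i)\coloneqq\argmin_{\xi_i\in\Theta_i}
\big\{L_i(\xi_i|f_i(\x_{-i}),\x_{-i})\\
+\tfrac\mu2\|\xi_i-\theta_i\|^2\big\}.
\end{multline}
In \cite{FFB} the answer $z_i$ is listed as a further argument,
although it is averaged out in $L_i$.

\begin{standing}[Contractivity]\label{sa:contr}
There is $a\in(0,1)$ such that $\hat\theta_i(\x,\cdot)$ is
$a$-Lipschitz on $\Theta_i$, for all $i$ and $\x\in\mc K$.
\hfill$\square$
\end{standing}

\begin{standing}[Accuracy]\label{sa:acc}
The tolerances $\alpha_i^k\ge0$ are deterministic, with
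$\sum_k\alpha_i^k<\infty$ for all $i$. \hfill$\square$
\end{standing}

Queries are selected by minimizing the residual of the proxies:
\[
r(\x,\theta)\coloneqq\|\x-\hat f(\x,\theta)\|^2,\quad
\mc M(\theta)\coloneqq\argmin_{\x\in\mc K}r(\x,\theta).
\]

\begin{standing}[Residual]\label{sa:res}
For $\x\in\Omega$, $r(\x,\cdot)$ is convex and differentiable on
$\R^p$. For $\theta\in\R^p$, $r(\cdot,\theta)$ is convex and
continuous, and $\nabla_\theta r(\cdot,\theta)$ is bounded on $\mc K$.
\hfill$\square$
\end{standing}

\begin{algorithm}[t]
\caption{The scheme of \cite{FFB}}\label{alg}
\textbf{Initialization:} $\hx^0\in\Omega$, $\theta^0\in\R^p$\\
\textbf{Iteration} ($k\ge0$)\textbf{:}\\
$\bullet$ For each $i$, find $\theta_i^{k+1}\in\Theta_i$ such that, a.s.,\\
\quad$\E[\|\theta_i^{k+1}-\hat\theta_i(\hx^k,\theta_i^k)\|^2
\,|\,\mc F^k]\le(\alpha_i^k)^2$\\
$\bullet$ Let $\hx^{k+1}$ be the least-norm point of
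$\mc M(\theta^{k+1})$\\
$\bullet$ Collect $z_i^{k+1}=\tilde f_i(\hx_{-i}^{k+1},\eta_i^{k+1})$
from each agent
\end{algorithm}

Algorithm~\ref{alg} reports the scheme, where $\mc F^k$ is the history
up to iteration $k$. For $k\ge1$ we have $\hx^k\in\mc K$ and
$\theta^k\in\Theta$. The true responses are
$\x^k\coloneqq f(\hx^k)=\E[\bs z^k|\hx^k]$. The statement under study
is the following, in which $\tilde\theta$ stands for $\lim\theta^k$.
The existence of this limit is asserted in the proof of
\cite[Prop.~1]{FFB}.

\begin{claim}[{\cite[Th.~1]{FFB}}]\label{claim}
If $\mc M(\tilde\theta)$ is a singleton, then $\hx^k$ and $\x^k$ have a
common limit, that limit is a GNE, and $\|\E[\bs z^k-\hx^k]\|\to0$.
\hfill$\square$
\end{claim}

\section{Convergence analysis}\label{sec:analysis}

The analysis in \cite[\S IV]{FFB} is based on the premise that the
proxies can match the BRs pointwise, i.e., that the sets $\mc A_i$
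defined there are nonempty. We give this premise a number.

\begin{standing}[Pointwise matching]\label{sa:match}
For every $\x\in\mc K$ there is $\varphi(\x)\in\Theta$ with
$\hat f(\x,\varphi(\x))=f(\x)$. \hfill$\square$
\end{standing}

If $\theta$ is such an exact fit, then $\xi_i=\theta_i$ makes both
nonnegative terms in \eqref{eq:prox} vanish. So $\theta$ is a fixed
point of the contraction $\hat\theta(\x,\cdot)$. The exact fit
$\varphi(\x)$ is therefore \emph{unique}, and
\begin{align}
\hat\theta(\x,\varphi(\x))&=\varphi(\x),\label{eq:fix}\\
r(\x,\varphi(\x))&=\|\x-f(\x)\|^2.\label{eq:id}
\end{align}

Randomness enters the iterates only through the errors
$\varepsilon^k\coloneqq\|\theta^{k+1}-\hat\theta(\hx^k,\theta^k)\|$.
Jensen's inequality gives
$\E[\sum_k\varepsilon^k]\le\sum_{i,k}\alpha_i^k<\infty$, so
\begin{equation}\label{eq:err}
\varepsilon^k\to0\quad\text{a.s.}
\end{equation}
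In all proofs we fix a run on which $\varepsilon^k\to0$.

We first recall a textbook fact \cite[Th.~10.7]{Roc}, with its proof.

\begin{lemma}\label{lem}
The function $r$ is jointly continuous on $\mc K\times\Theta$.
\hfill$\square$
\end{lemma}
\begin{proof}
Take a cube $Q$ containing all points within distance $1$ of $\Theta$.
Let $C$ be the maximum of $r(\x,v)$ over $\x\in\mc K$ and the vertices
$v$ of $Q$. By convexity, $0\le r\le C$ on $\mc K\times Q$. For
distinct $\theta,\theta'\in\Theta$ and
$u=(\theta'-\theta)/\|\theta'-\theta\|$, convexity also gives
\[
\frac{r(\x,\theta')-r(\x,\theta)}{\|\theta'-\theta\|}
\le r(\x,\theta'+u)-r(\x,\theta')\le C .
\]
Thus $r$ is Lipschitz in $\theta$, uniformly in $\x$. It is continuous
in $\x$ by assumption.
\end{proof}

Next, the parameters track the exact fits
$\varphi^k\coloneqq\varphi(\hx^k)$.

\begin{proposition}\label{prop:track}
Almost surely, if one of the sequences $\{\theta^k\}$ and
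$\{\varphi^k\}$ converges, then the other converges to the same limit.
\hfill$\square$
\end{proposition}
\begin{proof}
By \eqref{eq:fix} and Standing Assumption~\ref{sa:contr}, for $k\ge1$,
\[
\|\theta^{k+1}-\varphi^k\|\le a\|\theta^k-\varphi^k\|+\varepsilon^k .
\]
Let $d\coloneqq\limsup\|\theta^k-\varphi^k\|$, which is finite as
$\Theta$ is bounded. Shifting the index of the convergent sequence by
one shows that the left-hand side also has upper limit $d$. Hence
$d\le ad$, and $d=0$.
\end{proof}

The two conditions missing from Claim~\ref{claim} are:
\begin{enumerate}
\item[(C1)] $\theta^k$ converges to some $\tilde\theta$, possibly
random;
\item[(C2)] this limit satisfies
$\min_{\x\in\mc K}r(\x,\tilde\theta)=0$.
\end{enumerate}

\begin{theorem}\label{th}
The following statements hold almost surely.
\begin{enumerate}
\item[(i)] If \textup{(C1)} holds and $\mc M(\tilde\theta)=\{\tx\}$,
then $\hx^k\to\tx$, $\x^k\to f(\tx)$, and
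\begin{equation}\label{eq:gap}
\|\tx-f(\tx)\|^2=r(\tx,\tilde\theta).
\end{equation}
If \textup{(C2)} holds too, then $\hx^k$ and $\x^k$ converge to the
same GNE, and $\E[\bs z^k-\hx^k|\hx^k]\to0$.
\item[(ii)] Conversely, if $\hx^k$ converges to a GNE, then
\textup{(C1)} and \textup{(C2)} hold. \hfill$\square$
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We have $r(\hx^k,\theta^k)\le r(\bs y,\theta^k)$ for all
$\bs y\in\mc K$. By Lemma~\ref{lem}, every cluster point of $\{\hx^k\}$
then lies in $\mc M(\tilde\theta)=\{\tx\}$. As $\mc K$ is compact,
$\hx^k\to\tx$, and so $\x^k\to f(\tx)$. Proposition~\ref{prop:track}
gives $\varphi^k\to\tilde\theta$. Setting $\x=\hx^k$ in \eqref{eq:id}
and passing to the limit yields \eqref{eq:gap}. Under (C2) its
right-hand side is zero, so $f(\tx)=\tx$ and
$\E[\bs z^k-\hx^k|\hx^k]=\x^k-\hx^k\to0$.

(ii) Let $\hx^k\to\x^\star=f(\x^\star)$. By \eqref{eq:id} and
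Lemma~\ref{lem}, every cluster point $\bar\theta$ of $\{\varphi^k\}$
satisfies $r(\x^\star,\bar\theta)=0$, that is,
$\hat f(\x^\star,\bar\theta)=\x^\star=f(\x^\star)$. Uniqueness of the
exact fit gives $\bar\theta=\varphi(\x^\star)$. As $\Theta$ is compact,
$\varphi^k\to\varphi(\x^\star)$. Proposition~\ref{prop:track} now gives
(C1) with $\tilde\theta=\varphi(\x^\star)$, and
$r(\x^\star,\tilde\theta)=0$ gives (C2).
\end{proof}

If all the hypotheses in (i) hold a.s., bounded convergence also gives
$\E[\bs z^k-\hx^k]=\E[\x^k-\hx^k]\to0$. Every conclusion of
Claim~\ref{claim} is thus recovered. By (ii), any other hypothesis that
repairs the claim must imply (C1) and (C2). No differentiability or
gradient bound was used.

\begin{remark}
The argument in \cite{FFB} has one gap for each condition. Its Lemma~1
assumes that the queries converge and deduces (C1), whereas its
Proposition~1 uses that lemma to deduce that the queries converge.
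Moreover, the proof of its Theorem~1 ends at
$\hat f(\tx,\tilde\theta)=f(\tx)$, which does not imply $f(\tx)=\tx$.
The role of a zero minimum is noted in \cite[\S III]{FFB}, but (C2) is
neither assumed nor proved there. \hfill$\square$
\end{remark}

Standing Assumption~\ref{sa:contr} keeps the query frozen. In
\cite{LSPS}, by contrast, the contraction is the map that is actually
iterated. The same distinction is familiar from retraining on
decision-dependent data \cite{PZMH}. If contractivity also holds when
the query follows the parameter, the recursion of
\cite[\S3.2]{LSPS} delivers both conditions.

\begin{corollary}\label{cor}
Suppose that, for some $b\in(0,1)$,
\begin{equation}\label{eq:loop}
\|\hat\theta(\x,\theta)-\hat\theta(\x',\theta')\|\le b\|\theta-\theta'\|
\end{equation}
for all $\theta,\theta'\in\Theta$, $\x\in\mc M(\theta)$ and
$\x'\in\mc M(\theta')$. Then \textup{(C1)} and \textup{(C2)} hold a.s.,
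and Claim~\ref{claim} is true, with a.s.\ convergence. \hfill$\square$
\end{corollary}
\begin{proof}
Take a GNE $\x^\star$ and set
$\tilde\theta\coloneqq\varphi(\x^\star)$. By \eqref{eq:id},
$r(\x^\star,\tilde\theta)=0$, so $\x^\star\in\mc M(\tilde\theta)$. Then
\eqref{eq:fix} and \eqref{eq:loop} give
$\|\theta^{k+1}-\tilde\theta\|\le
b\|\theta^k-\tilde\theta\|+\varepsilon^k$ for $k\ge1$. Taking upper
limits shows that $\theta^k\to\tilde\theta$. Now apply
Theorem~\ref{th}.
\end{proof}

Condition \eqref{eq:loop} is restrictive, since the proof places every
GNE in $\mc M(\tilde\theta)$. It holds, for example, for
$\hat f(\x,\theta)=\theta$ with the squared loss, if
$\Theta=\mc K=\mc X$ and $f$ is a contraction. In that case
$\mc M(\theta)=\{\theta\}$ and
$\hat\theta(\theta,\theta)=(\mu\theta+f(\theta))/(1+\mu)$.

\section{Implementation details and counterexamples}

\subsection{Practical considerations}\label{sec:affine}

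By Lemma~\ref{lem}, the minimum in (C2) is the limit of the values
$r(\hx^k,\theta^k)$. The observer computes these anyway, so it can
monitor both conditions without private information.

The experiments in \cite{FFB} use
\begin{equation}\label{eq:affine}
\hat f_i(\x_{-i},\theta_i)=\Lambda_i
\begin{bmatrix}\x_{-i}\\1\end{bmatrix},\quad
\ell_i(z,y)=\tfrac12\|z-y\|^2,
\end{equation}
where $\theta_i$ lists the entries of $\Lambda_i$. For noise of finite
variance, $L_i$ equals $\frac12\|x_i-\hat f_i(\x_{-i},\theta_i)\|^2$
plus a term that does not depend on $\theta_i$. We drop this term, as
it has no effect on \eqref{eq:prox}. An exact fit imposes only $n_i$
linear equations on $p_i>n_i$ unknowns, so one lying in the interior of
$\Theta_i$ is never unique. Standing Assumption~\ref{sa:contr} then
fails. The next result does without it.

\begin{proposition}\label{prop:affine}
Consider \eqref{eq:affine} with noise of finite variance, under
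Standing Assumptions \ref{sa:game}--\ref{sa:proxy}, \ref{sa:acc} and
\ref{sa:match} only. Then Theorem~\ref{th}.(i) remains true. Moreover,
write $\hat f(\x,\tilde\theta)=B\x+c$ and $A\coloneqq I-B$. Almost
surely, \textup{(C1)} and $\mc M(\tilde\theta)=\{\tx\}$ imply
\textup{(C2)} if either
\begin{enumerate}
\item[(a)] $\tx$ is in the interior of $\mc K$; or
\item[(b)] $v^\top Av>0$ for all $v\ne0$. \hfill$\square$
\end{enumerate}
\end{proposition}
\begin{proof}
Here $r$ is a polynomial, so $\hx^k\to\tx$ and $\x^k\to f(\tx)$ as
before. By \eqref{eq:err},
$\hat\theta(\hx^k,\theta^k)\to\tilde\theta$. Passing to the limit in
\eqref{eq:prox}, $\tilde\theta$ minimizes
$g(\xi)+\frac\mu2\|\xi-\tilde\theta\|^2$ over $\Theta$, where
$g(\xi)\coloneqq\frac12\|f(\tx)-\hat f(\tx,\xi)\|^2$. The second term
has zero gradient at $\tilde\theta$ and $g$ is convex, so
$\tilde\theta$ minimizes $g$ over $\Theta$. This minimum is zero by
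Standing Assumption~\ref{sa:match}. Hence
$\hat f(\tx,\tilde\theta)=f(\tx)$, which gives \eqref{eq:gap} and the
rest of Theorem~\ref{th}.(i).

Let $e\coloneqq\tx-f(\tx)=A\tx-c$. Optimality of $\tx$ reads
$e^\top A(\bs y-\tx)\ge0$ for all $\bs y\in\mc K$. In case (a) this
gives $A^\top e=0$. Also, $A$ is nonsingular, since otherwise a small
step along $\ker A$ would give a second minimizer. In case (b), the
choice $\bs y=\tx-e/N$, feasible by \eqref{eq:avg}, gives
$e^\top Ae\le0$. In both cases $e=0$.
\end{proof}

Case (b) adapts a standard argument for merit functions of variational
inequalities \cite{Fuk}.

\subsection{Case study: Two games in which the claim fails}
\label{sec:examples}

Let $N=2$, $\mc X_i=[-1,1]$ and $\Omega=\R^2$, so that
$\mc K=[-1,1]^2$. For a fixed $\beta\in\{0,2\}$, take
\[
\hat f_i(x_{-i},\theta_i)=\beta x_{-i}+\theta_i,\qquad\Theta_i=[-3,3].
\]
Let $z_i=f_i(x_{-i})+\eta_i$, where $\eta_i$ has mean zero and variance
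$\sigma^2\ge0$, and let $\ell_i(z,y)=\frac12((z-y)^2-\sigma^2)$. The
case $\sigma=0$ is the noise-free problem with the plain squared loss.
Then $L_i=\frac12(x_i-\beta x_{-i}-\theta_i)^2$, and
$\varphi_i(\x)=f_i(x_{-i})-\beta x_{-i}$ belongs to $\Theta_i$. For any
$\mu>0$, $\x\in\mc K$ and $\theta\in\Theta$,
\begin{equation}\label{eq:ex}
\hat\theta(\x,\theta)=a\theta+(1-a)\varphi(\x),\qquad
a=\frac{\mu}{1+\mu}.
\end{equation}
We take exact steps, which are admissible for all tolerances. Finally,
\[
r(\x,\theta)=\|A\x-\theta\|^2,\qquad
A=\begin{bmatrix}1&-\beta\\-\beta&1\end{bmatrix}.
\]
These formulas verify Standing Assumptions
\ref{sa:noise}--\ref{sa:match}, and both games below satisfy Standing
Assumption~\ref{sa:game}. Since $A$ is nonsingular, $\mc M(\theta)$ is
a singleton for \emph{every} $\theta$. The hypothesis of
Claim~\ref{claim} therefore holds however $\tilde\theta$ is
interpreted.

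\begin{example}[(C1) holds, (C2) fails]
Let $J_i=x_i^2$ and $\beta=2$. Then $f\equiv0$, and the origin is the
only GNE. Put $\bs1\coloneqq(1,1)$ and
$\mc B\coloneqq[-\frac73,-\frac53]^2$. For $\theta\in\mc B$, the vector
$\rho\coloneqq A\bs1-\theta$ lies in $[\frac23,\frac43]^2$. Hence both
entries of
\[
\nabla_{\x}r(\bs1,\theta)=2\,(\rho_1-2\rho_2,\ \rho_2-2\rho_1)
\]
are nonpositive. This is the optimality condition at the corner $\bs1$
of $\mc K$, so $\mc M(\theta)=\{\bs1\}$ throughout $\mc B$.

Start from any $\theta^0\in\mc B$ and $\hx^0\in[\frac56,1]^2$. The map
$\varphi$ sends $[\frac56,1]^2$ into the convex set $\mc B$. By
\eqref{eq:ex} and induction, $\theta^k\in\mc B$ and $\hx^k=\bs1$ for
all $k\ge1$. Consequently
$\theta^k\to\tilde\theta=\varphi(\bs1)=(-2,-2)$, and the limiting
proxies are exact at the query. Nevertheless, for all $k\ge1$,
\[
\hx^k=(1,1),\quad\x^k=(0,0),\quad\|\E[\bs z^k-\hx^k]\|=\sqrt2 .
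\]
This contradicts Claim~\ref{claim}, and agrees with \eqref{eq:gap}
because $r(\bs1,\tilde\theta)=2$. Learning the slopes does not remove
the failure. With \eqref{eq:affine} and $\Theta_i=[-10,10]^2$, the
choice $\Lambda_i=[\,2\ \ {-2}\,]$ is an exact fit at $\bs1$, so the
exact run started there with $\hx^0=\bs1$ never moves. \hfill$\square$
\end{example}

\begin{example}[(C1) fails]
Let $\beta=0$, $\gamma\coloneqq1+\mu$, and
\[
J_1=\tfrac12x_1^2+\gamma x_1x_2,\qquad
J_2=\tfrac12x_2^2-\gamma x_1x_2 .
\]
Then $f(\x)=(-\sat(\gamma x_2),\sat(\gamma x_1))$, where $\sat$ is the
projection onto $[-1,1]$. Start from any
$\hx^0=\theta^0\in\mc K\setminus\{0\}$. By \eqref{eq:ex} and induction,
$\hx^k=\theta^k\in\mc K$ and
\[
\theta^{k+1}=T(\theta^k),\qquad
T(\x)\coloneqq(\mu\x+f(\x))/\gamma .
\]
In particular, $r(\hx^k,\theta^k)=0$ at every step. For $\x\ne0$,
\[
\det[\,\x\ \ f(\x)\,]=x_1\sat(\gamma x_1)+x_2\sat(\gamma x_2)>0 ,
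\]
so $f(\x)$ is not a multiple of $\x$. Hence $T(\x)\ne0$ and
$T(\x)\ne\x$. The iterates are therefore nonzero, and by continuity of
$T$ their only possible limit is $0$. For $\|\x\|\le1/\gamma$, however,
$f(\x)$ is orthogonal to $\x$ and has norm $\gamma\|\x\|$, so
$\|T(\x)\|\ge\|\x\|$. This rules out convergence to $0$. Thus neither
$\theta^k$ nor $\hx^k$ converges. \hfill$\square$
\end{example}

\section{Conclusion}

A unique solution of the limiting query problem does not ensure that
the scheme of \cite{FFB} finds an equilibrium. The parameters must also
converge, and the limiting residual must vanish. Comparing each
parameter with the exact fit at the current query proves in a few lines
that these two conditions are necessary and, given that uniqueness,
sufficient. We leave open how to modify the scheme so that they hold
for broad classes of noncontractive games.

\end{document}
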